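# Exponential Minimax Lower Bounds for Hierarchical Decompositions of Probabilities of Causation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawakami and Tian decomposed the probability of necessity and sufficiency (PNS) over the paths through two or three mediators and left general graphs open. We study every extension to $k$ mediators that keeps three properties of their definition. The components are nonnegative and sum to the total PNS, they merge when the last mediator is ignored, and they vanish on paths whose last edge is absent. We work in linear Gaussian models with unit noise variances, coefficients in $[-a,a]$, and treatment–mediator covariance eigenvalues in $[1/\kappa,\kappa]$.

For every $a>0$ and $\kappa>1$, estimating the PNS through the last mediator to a small fixed accuracy requires, in the worst case, a sample size exponential in $k$. The base approaches $(1+a)^2$ as $\kappa$ grows, and the natural extension of their definition and regression estimator attains this base. For a single path, the corresponding base is $\max\{1,a\}^2$. Without the merging property, there is a decomposition that needs only polynomially many samples in the same models.

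## 1 Introduction

Probabilities of causation measure whether a treatment is necessary or sufficient for an event [Pearl, 1999; Tian and Pearl, 2000]. Rubinstein et al. [2024] and Kawakami and Tian [2025a] split them into direct and indirect parts. Kawakami and Tian [2025b] refined the latter split into four path-specific PNS for two mediators. They identified these quantities under monotonicity assumptions and estimated them by linear regression. They also defined eight components for three mediators, and left open the definition for arbitrary graphs subject to their decomposition relationships.

We ask how far this program can go in linear Gaussian models, where identification is not an obstacle.

> **(Q1).** *Does some definition for $k$ mediators keep the decomposition relationships and allow estimation from polynomially many samples?*
>
> **(Q2).** *How much can be gained by changing the definition or the estimator?*
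>
> **(Q3).** *Is the difficulty confined to exceptional parameter values?*

We answer (Q1) negatively in the minimax sense, for every definition with the three properties in Definition 3.1 (Theorem 4.1). The lower bound holds even when all coefficients are small and the covariance matrix of the treatment and mediators is close to the identity. The reason is that the three properties can force the entire PNS through a mediator whose effect on the outcome is exponentially small.

For (Q2), we consider unit noise variances and bounded coefficients. We find the optimal exponential rate in the limit of a large, fixed bound on the covariance condition number. The construction of Kawakami and Tian attains it (Theorem 4.2).

For (Q3), we show that their construction is unstable throughout a box of path proportions whose side lengths do not shrink with $k$ (Theorem 5.1).

Recent work treats sample sizes for bounds on probabilities of causation [Cheng et al., 2026], direct and indirect harm [Yan et al., 2026], and sharp bounds on path-specific means [Levis and Bonvini, 2026]. We are not aware of an earlier lower bound for path-specific PNS that grows with the number of mediators.

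The closest results concern the numerical stability of causal identification. Schulman and Srivastava [2016] constructed confounded graphs on $n$ vertices whose identified effects have condition number $\Omega(\exp(n^{0.49}))$; see also Sankararaman et al. [2019] and Gordon et al. [2021]. Our models have no confounding, and their coefficients and ordinary indirect effects are easy to estimate. It is also classical that the proportion mediated can be unstable, particularly when the total effect is small [MacKinnon et al., 1995]. In our examples, the total effect stays bounded away from zero.

## 2 Backgrounds and Notations

We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean or operator norm. We compare the treatment values $x'=0$ and $x>0$ at a threshold $y\in\mathbb R$, all fixed throughout. There are no covariates and no evidence. Proofs are in Appendix A.

**Linear structural causal models (SCM).** Let $M_0=X$ be the treatment, $M_1,\dots,M_k$ the ordered mediators, and $M_{k+1}=Y$ the outcome. A linear Gaussian SCM $\mathcal M$ consists of
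$$M_j:=\sum_{i<j}\beta_{ij}M_i+U_j,\qquad j=0,\dots,k+1,$$
where the $U_j$ are independent centered normal variables with positive variances. Let $B$ be the strictly lower triangular matrix with $B_{ji}=\beta_{ij}$ for $0\le i<j\le k$.

Let $h_j$ be the total effect of $M_j$ on $Y$, so that
$$Y=\sum_{j=0}^k h_jU_j+U_{k+1}.\tag{1}$$
Given the mediator equations, any vector $h=(h_0,\dots,h_k)$ specifies an outcome equation. Its coefficient vector is $(I-B)^\top h$.

**Ignoring mediators.** Substituting the equations of $M_{j+1},\dots,M_k$ into that of $Y$ gives a linear Gaussian SCM $\mathcal M^{(j)}$ with $j$ mediators. By (1), its edge $M_i\to Y$ has coefficient
$$\gamma_i^{(j)}=h_i-\sum_{i<m\le j}\beta_{im}h_m,\qquad 0\le i\le j.\tag{2}$$

**Paths and counterfactuals.** We identify a path from $X$ to $Y$ with the set $S\subseteq[k]$ of mediators it visits. Its weight $w(S)$ is the product of its edge coefficients.

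For a set $\mathcal A$ of paths, $Y[\mathcal A]$ is the nested counterfactual with treatment $x$ along $\mathcal A$ and $x'$ along all other paths [Avin et al., 2005; Daniel et al., 2015]. In a linear SCM,
$$Y[\mathcal A]=W+x\sum_{S\in\mathcal A}w(S),\qquad W=\sum_{j=1}^k h_jU_j+U_{k+1}.$$
We write $s^2=\operatorname{Var}(W)$. The total PNS is
$$\text{T-PNS}=\mathbb P(Y_{x'}<y\le Y_x)=\mathbb P(W<y\le W+xh_0).$$
All these counterfactuals increase with $W$, and each mediator is strictly increasing in its own noise. Thus the monotonicity conditions of Kawakami and Tian [2025b] hold.

**Path-specific PNS with two mediators.** List the four paths as $\{1\},\{1,2\},\{2\},\emptyset$. Let $Y^i$ be the counterfactual with treatment $x$ along the first $i$ of them, and let $E=\{Y^0<y\le Y^4\}$.

**Definition 2.1** [Kawakami and Tian, 2025b].
$$\begin{aligned}
\text{PNS}^{\{1\}}&=\mathbb P(E,\ y\le Y^2,\ y\le Y^1), &\text{PNS}^{\{1,2\}}&=\mathbb P(E,\ y\le Y^2,\ Y^1<y),\\
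\text{PNS}^{\{2\}}&=\mathbb P(E,\ Y^2<y,\ y\le Y^3), &\text{PNS}^{\emptyset}&=\mathbb P(E,\ Y^2<y,\ Y^3<y).
\end{aligned}$$

Their Proposition 3.1 shows that these sum to T-PNS. Their Proposition 3.2 shows that the two rows sum to the indirect and direct PNS obtained by ignoring $M_2$. Their three-mediator components merge in the same way.

## 3 Path-Specific PNS with Many Mediators

Our lower bounds apply to every definition in the following class.

**Definition 3.1 (Hierarchical decomposition).** A hierarchical decomposition assigns a number $\text{PNS}^S(\mathcal M)$ to each path of each linear Gaussian SCM, for every $k\ge0$, subject to the following conditions.

- **(D1)** The numbers $\text{PNS}^S(\mathcal M)$ are nonnegative and sum to T-PNS.
- **(D2)** For $k\ge1$ and $S\subseteq[k-1]$, we have $\text{PNS}^S(\mathcal M)+\text{PNS}^{S\cup\{k\}}(\mathcal M)=\text{PNS}^S(\mathcal M^{(k-1)})$.
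- **(D3)** If the last edge of $S$ has coefficient zero, then $\text{PNS}^S(\mathcal M)=0$.

For $k\ge1$, the *PNS through the last mediator* is $\Psi=\sum_{S\ni k}\text{PNS}^S$.

Conditions (D1) and (D2) are the decomposition relationships recalled above. Condition (D3) is a weak form of the requirement that an absent path receives no credit. We do not assume that the components are continuous in the model, or that they are probabilities of counterfactual events. Conservation conditions similar to (D2) are also used for signed attributions [Wang et al., 2021].

The construction of Kawakami and Tian extends as follows. For $S\subseteq[j]$, call $\{S'\subseteq[k]:S'\cap[j]=S\}$ a *bundle* of level $j$. A bundle of level $j<k$ has two children: its paths that visit $M_{j+1}$, and its remaining paths.

**Definition 3.2 (Sequential decomposition).** For each $(j,S)$, fix an order of the two children that does not depend on $k$ or the model. This lists the paths as $S_1,\dots,S_{2^k}$, and each bundle occupies a range of indices $(l,r]$. With $Y^i=Y[\{S_1,\dots,S_i\}]$, define
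$$\text{PNS}^S=\mathbb P\big(Y^l<y\le Y^r\text{ for every bundle }(l,r]\text{ containing }S\big).$$

Definition 2.1 has this form. So does the three-mediator definition of Kawakami and Tian [2025b], with the order
$$\{1,3\},\ \{1\},\ \{1,2,3\},\ \{1,2\},\ \{2,3\},\ \{2\},\ \{3\},\ \emptyset.$$

**Proposition 3.1.** *Every sequential decomposition is hierarchical.*

In some models, (D1)–(D3) alone determine where the PNS goes.

**Lemma 3.1 (Forcing).** *Let $k\ge1$. Suppose that for each $0\le i<k$ there is $d(i)\in\{i+1,\dots,k\}$ such that*
$$h_i=\sum_{i<m\le d(i)}\beta_{im}h_m.\tag{3}$$
*Then $\Psi=\text{T-PNS}$ for every hierarchical decomposition. If $d(i)=i+1$ for all $i$, then $\text{PNS}^{[k]}=\text{T-PNS}$.*

**Remark.** Equation (3) uses only some of the outgoing edges of each variable. Those edges may amplify a signal exponentially while the omitted edges cancel the amplification. Then $h_k/h_0$ is exponentially small, although the mediator equations are well conditioned.

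## 4 Estimation of Path-Specific PNS with Many Mediators

Fix $a>0$ and $\kappa>1$. We observe $N$ independent copies of $(X,M_1,\dots,M_k,Y)$, where $k\ge1$.

**Assumption 4.1 (Well-conditioned linear SCM).** The SCM is linear Gaussian with unit noise variances. All its coefficients lie in $[-a,a]$. The covariance matrix $\Sigma$ of $(X,M_1,\dots,M_k)$ has all its eigenvalues in $[1/\kappa,\kappa]$.

Since $\Sigma^{-1}=(I-B)^\top(I-B)$, the last condition says that $I-B$ and its inverse have norm at most $\sqrt\kappa$.

For a given decomposition, define the minimax risks
$$R_{\rm med}=\inf_{\hat\Psi}\sup_{\mathcal M}\mathbb E|\hat\Psi-\Psi|,\qquad
R_{\rm path}=\max_S\inf_{\hat\theta}\sup_{\mathcal M}\mathbb E|\hat\theta-\text{PNS}^S|.$$
The suprema are over SCMs satisfying Assumption 4.1. Below, $c$ and $C$ are positive constants that may depend on $a,\kappa,x,y$, and on $\lambda$ where it appears. They do not depend on $k$, $N$, or the decomposition.

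**Lower bounds.** The following theorem answers (Q1).

**Theorem 4.1.** *Let $a>0$. Each bound below holds for every hierarchical decomposition and all $k,N\ge1$.*

*(1) For every $\kappa>1$, there is $\lambda>1$ such that*
$$R_{\rm med}\ge c\min\{1,\lambda^k/\sqrt N\}.\tag{4}$$

*(2) For every $\lambda\in(1,1+a)$, there is $\kappa$ such that (4) holds.*

*(3) If $a>1$, then for every $\lambda\in(1,a)$, there is $\kappa$ such that*
$$R_{\rm path}\ge c\min\{1,\lambda^k/\sqrt N\}.$$

*The choices of $\lambda$ and $\kappa$ do not depend on the decomposition. The bounds remain valid if the mediator equations are known.*

**Remark.** The ordinary indirect effect through $M_k$ is the product of $\beta_{k,k+1}$ and the slope of $M_k$ on $X$. Under Assumption 4.1, both factors are bounded. For $N\ge2k+4$, least squares estimates each with mean squared error at most $C/N$. The ordinary indirect effect can therefore be estimated with error at most $C/\sqrt N$.

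**Upper bounds.** The *plug-in estimator* fits each equation by least squares and evaluates the decomposition in the fitted SCM. This is the estimator of Kawakami and Tian [2025b], with intercepts and noise variances set to their known values.

A sequential decomposition involves $k$ nested splits. The next lemma shows that errors in the path weights do not compound across these splits.

**Lemma 4.1.** *Fix a sequential decomposition and $s\ge1$, and regard its components as functions of the $2^k$ path weights. For any weight vectors $w$ and $w'$,*
$$\sum_S|\text{PNS}^S(w)-\text{PNS}^S(w')|\le x\sum_S|w(S)-w'(S)|.$$

**Theorem 4.2.** *Under Assumption 4.1, for every sequential decomposition and $N\ge2k+4$, the plug-in estimator satisfies*
$$\mathbb E\sum_S\big|\widehat{\text{PNS}}{}^S-\text{PNS}^S\big|\le\frac{Ck^2(1+a)^k}{\sqrt N},\qquad
\max_S\mathbb E\big|\widehat{\text{PNS}}{}^S-\text{PNS}^S\big|\le\frac{Ck^3\max\{1,a\}^k}{\sqrt N}.$$

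The two theorems answer (Q2). For a sequential decomposition, $O(k^4(1+a)^{2k}/\varepsilon^2)$ samples estimate $\Psi$ within $\varepsilon$. No hierarchical decomposition and no estimator can replace $(1+a)^2$ by a smaller base that works for every $\kappa$. For a single path, the corresponding base is $\max\{1,a\}^2$.

For example, take $a=1$, the coefficient size in the main simulation of Kawakami and Tian [2025b]. Each component of a sequential decomposition can then be estimated from polynomially many samples. For every $\delta\in(0,3)$ and sufficiently large $\kappa$, estimating the sum $\Psi$ to a small fixed accuracy needs $\Omega((4-\delta)^k)$ samples in the worst case.

**The role of the merging property.** The lower bound fails without (D2). Let $\mu(S)$ be the smallest absolute value of a coefficient on $S$. For $k\ge1$, put
$$\Pi^S=\text{T-PNS}\cdot\frac{\mu(S)^k}{\sum_{S'}\mu(S')^k}.$$
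If the denominator is zero, then T-PNS is zero, and we put $\Pi^S=0$.

**Proposition 4.1.** *The rule $\Pi$ satisfies (D1) and vanishes on every path with an absent edge. Under Assumption 4.1 and for $N\ge2k+4$, its plug-in estimator satisfies*
$$\mathbb E\sum_S|\hat\Pi^S-\Pi^S|\le Ck^4/\sqrt N.$$

This rule only locates the obstruction. We do not claim a counterfactual interpretation for it.

## 5 Examples

**Repeated measurements.** Take $k=12$, $x=1$, $y=0$, and unit noise variances. Let the mediators follow the stable autoregression
$$M_j:=1.5M_{j-1}-0.6M_{j-2}+U_j,\qquad M_{-1}=0,$$
and specify the outcome by $h_j=(2/3)^j$. Then $\text{T-PNS}\approx0.27$. By Lemma 3.1, every hierarchical decomposition assigns all of it to the path through all twelve mediators.

Now replace $h_{12}\approx0.0077$ by zero. This changes three outcome coefficients, each by less than $0.012$. By (D3), that path now receives nothing.

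Take $N=649$, the sample size in the application of Kawakami and Tian [2025b]. By inequality (5) in the appendix, every estimator of this component has expected error at least 45% of the original T-PNS in one of the two models.

**Instability throughout a box.** The preceding example and the proof of Theorem 4.1 use exact cancellations and very small coefficients. For sequential decompositions, neither is needed.

Consider $n$ single-mediator models in series, with $H_0=X$, $H_n=Y$, and standard normal noises:
$$A_j:=H_{j-1}+U_j,\qquad H_j:=q_jA_j+(1-q_j)H_{j-1}+U_j'.$$
The $k=2n-1$ mediators are $A_1,H_1,\dots,H_{n-1},A_n$. Each stage has total effect one, and $q_j$ is its ordinary proportion mediated.

**Theorem 5.1.** *Fix a sequential decomposition and an integer $\ell\ge9$. Let $n=4\ell$ and $\rho=40(3/5)^\ell$. There is a box $Q=Q_1\times\dots\times Q_n$, with each $Q_j$ equal to $[\frac32,2]$, $[-1,-\frac12]$, or $[\frac25,\frac35]$, with the following property.*

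*Every segment in $Q$ of length $\rho$, parallel to the $q_{3\ell}$ axis, contains a point with $\Psi=\text{T-PNS}$ and a point with $\Psi=0$. On every such segment, every estimator of $\Psi/\text{T-PNS}$ has worst-case expected error at least $\frac12-\frac14\rho\sqrt N$.*

Thus every point of $Q$ is exponentially close both to a model in which the last mediator receives all the credit and to one in which it receives none. This answers (Q3) for sequential decompositions. These models are not subject to a fixed bound on $\kappa$, and the error is measured relative to T-PNS.

## 6 Conclusion

The decomposition of Kawakami and Tian extends to any number of ordered mediators. However, every extension satisfying (D1)–(D3) has exponential worst-case sample complexity for the PNS through the last mediator, already in well-conditioned linear Gaussian models. As the bound $\kappa$ grows, their construction with least squares has the best possible exponential rate.

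We have not determined the optimal rate for each fixed $\kappa$. It also remains open whether dropping (D2) allows a polynomially estimable decomposition whose components are probabilities of interpretable counterfactual events.

## Appendix A: Proofs

### Proof of Proposition 3.1

Put $n=2^k$, $z_i=\sum_{p\le i}w(S_p)$, and $\Theta=(y-W)/x$. The condition $Y^l<y\le Y^r$ is the same as $z_l<\Theta\le z_r$.

Define $u_0=0$ and $u_n=\max\{z_n,0\}$. When a bundle $(l,r]$ splits into $(l,m]$ and $(m,r]$, define
$$u_m=\operatorname{median}\{u_l,z_m,u_r\}.$$
The first child adds the condition $\Theta\le z_m$ to those of its parent, and the second adds $\Theta>z_m$. By induction, the conditions of a bundle $(l,r]$ and its ancestors together say that $u_l<\Theta\le u_r$. Hence $u_0\le\dots\le u_n$, and
$$\text{PNS}^{S_i}=\mathbb P(u_{i-1}<\Theta\le u_i).$$
This proves (D1).

In $\mathcal M^{(k-1)}$, the path $S$ has weight $w(S)+w(S\cup\{k\})$, and $W$ is unchanged. Its event is therefore the event of the corresponding bundle of level $k-1$ in $\mathcal M$. This proves (D2).

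If the last edge of $S_i$ is absent, then $z_{i-1}=z_i$ and the event for $S_i$ is empty. This proves (D3). ∎

### Proof of Lemma 3.1

By (D1) and repeated use of (D2), for every $j\le k$,
$$0\le\text{PNS}^S(\mathcal M)\le\text{PNS}^{S\cap[j]}(\mathcal M^{(j)}).$$
Suppose that $i\in S\cup\{0\}$, that $i<k$, and that $S$ contains none of $i+1,\dots,d(i)$. In $\mathcal M^{(d(i))}$, the path $S\cap[d(i)]$ ends with the edge $M_i\to Y$. This edge has coefficient zero by (2) and (3). Hence $\text{PNS}^S(\mathcal M)=0$ by (D3).

If $k\notin S$, this applies with $i=\max(S\cup\{0\})$. If $d(i)=i+1$ for all $i$ and $S\ne[k]$, it applies with $i+1=\min([k]\setminus S)$. Both claims now follow from (D1). ∎

### Proof of Theorem 4.1

We use Le Cam's two-point method [Tsybakov, 2009, Chapter 2]. Suppose that two SCMs differ in only one equation, which has unit noise variance. Suppose also that its conditional means differ by $\delta Z$, where $Z$ is a standard normal function of the earlier variables.

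The Kullback–Leibler divergence between the two sample laws is then $N\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $|\delta|\sqrt N/2$. If a target differs by $\Delta$ between the two SCMs, every estimator has, in one of them, expected absolute error at least
$$\frac{|\Delta|}{2}\Big(1-\frac{|\delta|\sqrt N}{2}\Big).\tag{5}$$

**Lemma A.1.** *Let $\lambda>1$ and $K\ge1$. Suppose that for every $k$ there are mediator equations meeting the requirements of Assumption 4.1, and a solution of (3) with*
$$K^{-1}\lambda^{-i}\le h_i\le K\lambda^{-i},\qquad 0\le i\le k.$$
*Then (4) holds, with $c$ also depending on $K$. If $d(i)=i+1$ throughout, the same bound holds for $R_{\rm path}$.*

*Proof.* The norm $\|h\|$ is bounded above and below independently of $k$. Since (3) is homogeneous, we may rescale $h$ so that $\|h\|=\min\{a,1\}/\sqrt\kappa$. Then
$$h_0\ge c,\qquad 0<h_k\le C\lambda^{-k},\qquad 1\le s^2\le2.$$
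In particular, the T-PNS of this model, denoted by $T$, is bounded below by a positive constant.

For $t\in[0,1]$, obtain $\mathcal M_t$ by replacing $h_k$ with $th_k$, keeping the mediator equations and the other $h_i$. Its outcome coefficient vector has norm at most $\|I-B\|\,\|h\|\le a$. Thus every $\mathcal M_t$ satisfies Assumption 4.1.

Lemma 3.1 gives $\Psi(\mathcal M_1)=T$. The edge $M_k\to Y$ is absent in $\mathcal M_0$, so (D3) gives $\Psi(\mathcal M_0)=0$.

Let $m=\lceil\sqrt N h_k\rceil$. At some two consecutive points of $\{0,1/m,\dots,1\}$, the values of $\Psi$ differ by at least $T/m$. In those two models, the conditional means of $Y$ differ by $(h_k/m)U_k$. By (5),
$$R_{\rm med}\ge\frac{T}{4m}\ge\frac T8\min\Big\{1,\frac1{\sqrt N h_k}\Big\}\ge c\min\{1,\lambda^k/\sqrt N\}.$$
If $d(i)=i+1$, the same argument applies to $\text{PNS}^{[k]}$. The mediator equations are the same in all the models used. ∎

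It remains to construct the mediator equations.

**(1).** We use Fejér's polynomials, the classical bounded trigonometric polynomials with large partial sums. There is an absolute constant $C_0$ such that $|\sum_{m=1}^n\sin(m\theta)/m|\le C_0$ for all $n$ and $\theta$ [Zygmund, 1959].

Choose $\varepsilon\in(0,a]$ such that $1-2C_0\varepsilon\ge\kappa^{-1/2}$ and $1+2C_0\varepsilon\le\kappa^{1/2}$. Then choose $n$ such that $\varepsilon\sum_{m=1}^n1/m>1$. For $0\le i<i+r\le k$, put $\beta_{i,i+r}=b_r$, where
$$b_r=\begin{cases}\dfrac{\varepsilon}{n+1-r},&1\le r\le2n+1,\ r\ne n+1,\\[4pt]0,&\text{otherwise}.\end{cases}$$
The matrix $B$ is a finite section of a convolution operator, so
$$\|B\|\le\sup_\theta\Big|\sum_rb_re^{\mathrm i r\theta}\Big|=2\varepsilon\sup_\theta\Big|\sum_{m=1}^n\frac{\sin m\theta}{m}\Big|\le2C_0\varepsilon.$$
The singular values of $I-B$ therefore lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Also $|b_r|\le a$.

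The numbers $b_1,\dots,b_n$ are positive and their sum exceeds one. Hence there is $\lambda>1$ for which $p_r=b_r\lambda^{-r}$, $1\le r\le n$, is a probability vector.

Put $v_0=1$, $v_m=0$ for $m<0$, and $v_m=\sum_{r=1}^np_rv_{m-r}$ for $m\ge1$. For $1\le m\le n$ we have $v_m\ge p_m$, and each later term is an average of the preceding $n$ terms. Thus $\min_rp_r\le v_m\le1$ for all $m\ge0$.

The vector $h_i=\lambda^{-i}v_{k-i}$ solves (3) with $d(i)=\min\{i+n,k\}$. Lemma A.1 applies.

**(2).** Let $b=\min\{a,1\}$ and fix an integer $L\ge3$. For $1\le j\le k$, let $j_0$ be the largest multiple of $L$ strictly below $j$. Define
$$M_j:=\begin{cases}a\sum_{i=j_0}^{j-1}M_i+U_j,&L\nmid j,\\[3pt] b\big(M_{j-1}-a\sum_{i=j_0}^{j-2}M_i\big)+U_j,&L\mid j.\end{cases}$$
All coefficients lie in $[-a,a]$.

When $L\mid j$, the equation reduces to $M_j=bU_{j-1}+U_j$. Consequently, every $M_j$ is a combination of the $U_i$ with $j-L\le i\le j$, with coefficients bounded by $(1+a)^L$. So both $I-B$ and its inverse have at most $L+1$ nonzero diagonals, with entries bounded by $(1+a)^L$. The covariance condition holds for all $k$ with $\kappa=(L+1)^2(1+a)^{2L}$.

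If $i\equiv-1\pmod L$, let $d(i)=i+1$. Otherwise, let $d(i)$ be the smaller of $k$ and the first index after $i$ that is congruent to $-1$.

In the first case, (3) reads $h_i=bh_{i+1}$. In the second, it reads $h_i=a\sum_{i<m\le d(i)}h_m$. This equals $ah_{i+1}$ if $d(i)=i+1$. If $d(i)>i+1$, then $d(i+1)=d(i)$, and it equals $(1+a)h_{i+1}$. Therefore
$$\frac{h_i}{h_{i+1}}=\begin{cases}b,&i\equiv-1\pmod L,\\ a,&i\equiv-2\pmod L,\\1+a,&\text{otherwise},\end{cases}$$
except that the ratio at $i=k-1$ may be $a$ in place of $1+a$.

With $h_0=1$, each $h_i$ is within a constant factor of $\lambda_L^{-i}$, where
$$\lambda_L=\big(ab(1+a)^{L-2}\big)^{1/L}.$$
The factor depends only on $a$ and $L$. Since $\lambda_L\to1+a$, we can choose $L$ with $\lambda_L\ge\lambda$ and apply Lemma A.1.

**(3).** Use the same mediator equations, now with $b=1$, and take $d(i)=i+1$. The ratio $h_i/h_{i+1}=\beta_{i,i+1}$ is one once per period and is $a$ otherwise. Lemma A.1 applies with $\lambda_L=a^{1-1/L}$, which tends to $a$. ∎

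### Proof of Lemma 4.1

We use the notation of the proof of Proposition 3.1. By the triangle inequality, it suffices to change one weight $w(S_p)$. Increase it at unit speed. Then $z_i$ moves at unit speed for $i\ge p$ and stays fixed for $i<p$. The $u_i$ are continuous, and the ordering of the $z_i$ changes only finitely often. Consider an open time interval on which this ordering is fixed.

We claim that on this interval $u_i=z_{\iota(i)}$ for a fixed map $\iota$ with $\iota(0)=0$, such that every bundle $(l,r]$ satisfies
$$\iota(l)=\iota(r)\quad\text{or}\quad\iota(l)\le l<r\le\iota(r).\tag{6}$$
At the root, take $\iota(n)=n$ if $z_n>0$, and $\iota(n)=0$ otherwise.

Suppose that $(l,r]$ satisfies (6) and splits at $m$. If $\iota(l)=\iota(r)$, give $\iota(m)$ the same value. Otherwise, choose $\iota(m)\in\{\iota(l),m,\iota(r)\}$ according to which term is the median. Each of these choices gives (6) for both children. This proves the claim.

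Applying (6) to the single-path bundles shows that $\iota$ is nondecreasing. Hence either no $u_i$ moves, or exactly $u_q,\dots,u_n$ move at unit speed, for some $q\ge1$.

Let $f$ be the normal density of $\Theta$. The vector of components moves with $\ell_1$ speed
$$f(u_q)+\sum_{i>q}|f(u_i)-f(u_{i-1})|.$$
Since the $u_i$ are ordered, this is at most the total variation of $f$ on $\mathbb R$. That variation is $2\max f=2x/(s\sqrt{2\pi})\le x$. Integrating proves the lemma. ∎

### Proof of Theorem 4.2

Hats denote quantities of the fitted SCM.

*Regression errors.* The fitted value $\hat\gamma_i^{(j)}$ is the least squares coefficient of $M_i$ when $Y$ is regressed on $M_0,\dots,M_j$. This is Cochran's formula. It holds because substituting the later fitted equations leaves a combination of residuals, each orthogonal in the sample to these regressors.

Consider any Gaussian regression on $M_0,\dots,M_j$ with residual variance $v$, and let $\Sigma_j$ be the covariance of the regressors. By the formula for the inverse Wishart mean [Anderson, 2003], coefficient $i$ has mean squared error
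$$\frac{v\,(\Sigma_j^{-1})_{ii}}{N-j-2}\le\frac{2\kappa v}{N}.$$
For the structural equations, $v=1$. For the regressions of $Y$, we have $v\le s^2$. Define
$$\eta=\max\Big\{\max_{0\le i<j\le k+1}|\hat\beta_{ij}-\beta_{ij}|,\ \max_{0\le i\le j\le k}|\hat\gamma_i^{(j)}-\gamma_i^{(j)}|/s\Big\}.$$
There are $(k+1)(k+2)$ terms. Summing their second moments gives
$$\mathbb E\eta\le Ck/\sqrt N.\tag{7}$$
If $\eta>1/(2k)$, both losses in the theorem are at most $2\le4k\eta$. We may therefore assume $\eta\le1/(2k)$.

*The scale.* We have $s=\|(1,h_1,\dots,h_k)\|$ and $h_j=\gamma_j^{(j)}$. Hence $|\hat s/s-1|\le\sqrt k\,\eta\le1/2$.

The derivative of a centered normal density with respect to $\log s$ has $L_1$ norm $\mathbb E|Z^2-1|\le2$, where $Z$ is standard normal. The intervals $(u_{i-1},u_i]$ are disjoint and depend only on the weights. Replacing $\hat s$ by $s$ thus changes the vector of fitted components, in $\ell_1$, by at most
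$$2|\log(\hat s/s)|\le4\sqrt k\,\eta.\tag{8}$$

*All components.* A path $S$ has $|S|+1$ edges, so
$$\begin{aligned}\sum_S|\hat w(S)-w(S)|&\le\sum_S\big((a+\eta)^{|S|+1}-a^{|S|+1}\big)\\&=(a+\eta)(1+a+\eta)^k-a(1+a)^k\\&\le2(k+1)(1+a)^k\eta.\end{aligned}$$
The last step uses the mean value theorem and $(1+\eta)^k\le2$. Lemma 4.1, (7), and (8) give the first bound.

*One component.* Put $\bar a=\max\{1,a\}$. The bundle of level $j$ indexed by $S$ has total weight $\pi(S)\gamma_i^{(j)}$. Here $i=\max(S\cup\{0\})$, and $\pi(S)$ is the product of the coefficients along $S$ from $X$ to $M_i$. This product has at most $k$ factors, so
$$|\hat\pi(S)|\le2\bar a^k,\qquad|\hat\pi(S)-\pi(S)|\le2k\bar a^k\eta.$$
If $i=0$, then $\hat\pi(S)=\pi(S)=1$. If $i\ge1$, then (2) and the Cauchy–Schwarz inequality give $|\gamma_i^{(j)}|\le\sqrt\kappa\,s$. In both cases, the error in the bundle weight is at most $Ck\bar a^ks\eta$.

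Each $z_i$ is a sum of at most $k$ bundle weights. Medians and maxima are 1-Lipschitz in the maximum norm, so
$$\max_i|\hat u_i-u_i|\le\max_i|\hat z_i-z_i|\le Ck^2\bar a^ks\eta.$$
The density of $\Theta$ is at most $x/s$. Together with (8), this bounds the error of each component by $Ck^2\bar a^k\eta$. Now apply (7). ∎

### Proof of Proposition 4.1

The first assertion follows from the definition. For the second, use $\eta$ from the preceding proof. As before, we may assume $\eta\le1/(2k)$.

Write $T$ for T-PNS. From $|\hat h_0-h_0|\le s\eta$ and (8),
$$|\hat T-T|\le(x+4\sqrt k)\eta.$$
Let $\mu_*=\max_S\mu(S)$. If $\mu_*=0$, then $T=0$ and the loss equals $\hat T$, which is already bounded. Assume now that $\mu_*>0$. The fitted coefficients are nonzero almost surely.

The vectors $\hat\mu$ and $\mu$ have $2^k$ coordinates, each differing by at most $\eta$. Their distance in the $\ell_k$ norm is thus at most $2\eta$. After both are normalized to unit $\ell_k$ norm, their distance is at most $4\eta/\mu_*$.

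By Hölder's inequality, the coordinatewise $k$th power is $k$-Lipschitz from the unit ball of $\ell_k$ to $\ell_1$. Hence
$$\sum_S|\hat\Pi^S-\Pi^S|\le|\hat T-T|+4k\eta\,T/\mu_*.\tag{9}$$

To bound $T/\mu_*$, let $\bar B$ be the coefficient matrix including the outcome, and put $K=\|(I-\bar B)^{-1}\|$. Since $\|h\|\le a\sqrt{\kappa(k+1)}$, we have $K\le\sqrt\kappa+\|h\|+1\le C\sqrt k$.

Let $D$ keep the entries of $\bar B$ of absolute value at most $\mu_*$ and be zero elsewhere. Then $\|D\|\le(k+2)\mu_*$. Every path contains such an entry, so the total effect of $X$ on $Y$ under $\bar B-D$ is zero.

If $K\|D\|\le1/2$, the Neumann series gives
$$|h_0|\le\|(I-\bar B)^{-1}-(I-\bar B+D)^{-1}\|\le2K^2\|D\|.$$
Otherwise, $|h_0|\le K\le2K^2\|D\|$ holds directly. Thus $T\le x|h_0|\le Ck^2\mu_*$. The right side of (9) is at most $Ck^3\eta$, and (7) finishes the proof. ∎

### Proof of Theorem 5.1

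The total effect is one, so the subjects counted by T-PNS are those with $\Theta\in(0,1]$. Follow such a subject through the bundles. In a bundle $(l,r]$, define its *position* as
$$t=\frac{\Theta-z_l}{z_r-z_l}\in(0,1].$$
Let $p$ be the weight of the first child divided by the weight of the bundle. If $t\le p$, the subject enters the first child at position $t/p$. Otherwise, it enters the second child at position $(t-p)/(1-p)$.

At a split on $H_j$, the child that skips $H_j$ has weight zero, so the position does not change. At a split on $A_j$, the two weight fractions are $q_j$ and $1-q_j$.

*The first $3\ell$ stages.* Suppose that $q_j\in[\frac32,2]$ or $q_j\in[-1,-\frac12]$. One child then has fraction $g\in[\frac32,2]$, and every subject enters it. The position changes by
$$t\mapsto t/g\quad\text{if that child is first},\qquad t\mapsto1-(1-t)/g\quad\text{if it is second}.$$
Which child this is depends only on which of the two intervals contains $q_j$. We can therefore obtain either map by choosing $Q_j$.

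Take $Q_j=[\frac32,2]$ for $j\le3\ell-2$. Choose $Q_{3\ell-1}$ to give the second map and $Q_{3\ell}$ to give the first. After these stages, all subjects are in one bundle, which is the same throughout $Q$.

After stage $3\ell-1$, the positions fill an interval $(\alpha,\alpha+\delta]$ with $\alpha\ge1/3$ and $\delta\le(2/3)^{3\ell-1}$. After stage $3\ell$, they fill
$$J(g)=\big(\alpha/g,\ (\alpha+\delta)/g\big],$$
where $g$ is $q_{3\ell}$ or $1-q_{3\ell}$. This interval has length at most $(2/3)^{3\ell}\le(2/5)^\ell$.

*The last $\ell$ stages.* Take $Q_j=[\frac25,\frac35]$ for $j>3\ell$. Each of these stages cuts $(0,1]$ into two intervals and maps each affinely onto $(0,1]$.

Together they partition the positions after stage $3\ell$ into $2^\ell$ half-open intervals, one for each route through the remaining stages. Each interval has length at least $(2/5)^\ell$. The intervals form adjacent pairs of total length at most $(3/5)^{\ell-1}$. Exactly one interval in each pair leads through $A_n$. This partition does not depend on $q_{3\ell}$.

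*Moving along a segment.* Let $q_{3\ell}$ range over a segment of length $\rho$, with the other coordinates fixed. Such segments exist because $\rho\le1/2$ for $\ell\ge9$. Since $\alpha/g^2\ge1/12$, the left endpoint of $J(g)$ sweeps a closed interval of length at least
$$\rho/12=2(3/5)^{\ell-1}.$$
The swept interval contains the closure of the pair that covers its midpoint. Hence the left endpoint of $J(g)$ can be made equal to the left endpoint of either member of that pair.

In each case, $J(g)$ lies inside that member, because its length is at most $(2/5)^\ell$. One choice gives $\Psi=\text{T-PNS}>0$, and the other gives $\Psi=0$.

The two models differ only in the equation of $H_{3\ell}$. Their conditional means differ by $\delta'U_{3\ell}$ with $|\delta'|\le\rho$. Inequality (5) with $\Delta=1$ gives the stated bound. ∎
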